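\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\xvec}{\boldsymbol}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Spurious Integration in Least-Squares Estimation of Spatial GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial GARCH models can be fitted by non-linear least squares on the log-squared observations. We ask what this method estimates when spill-overs are mutual and the same weight matrix enters the ARCH term (coefficient $\rho$) and the GARCH term (coefficient $\lambda$). In three settings, it selects a boundary point. For the hybrid model with symmetric weights and a free intercept, minimization over $\rho+\lambda\le1$ gives $\hat\rho=0$ or $\hat\rho+\hat\lambda=1$ for every non-degenerate data set. For the additive model, fitted to Gaussian white noise on growing cubes with symmetric finite-range weights, the estimated intercept is eventually exactly zero, while $\hat\rho$ and $\hat\lambda$ stay away from zero. This holds for a class of convex losses, and the zero intercept survives small perturbations of the data. Finally, for additive spatial GARCH processes with bounded errors and Rook weights, we compute the limit of the estimator when first the sample size and then the dimension grow. It is an integrated model that does not depend on the true $\lambda$. The results are compared with published estimates for Berlin real estate prices.
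\end{abstract}

\section{Introduction}

Spatial ARCH models let the volatility at one location respond instantaneously to the observations at other locations (\citealt{OSG18,SM17}; see \citealt{review} for a survey). \citet{OS21} added a spatial lag of the volatility itself and placed the resulting spatial GARCH model in a common framework with the earlier ones. For the whole framework, they proposed a non-linear least-squares estimator (NLSE), which regresses the log-squared observations on the log-volatilities. Their simulations use triangular weight matrices, so that influence travels in one direction only. On a map, however, neighbourhood is usually mutual.

In this paper, we ask what the NLSE estimates in the mutual case. In particular, what does it report if there is no volatility clustering at all? The question is prompted by their application to Berlin. There, two different series of residuals give almost the same fit, with an intercept that is zero or nearly so, an ARCH coefficient near $0.2$, and a GARCH coefficient near $0.7$.

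We show that the estimator itself produces fits of this kind. Throughout, both spatial lags use the same weights. For the hybrid model with symmetric weights, the criterion has no stationary point with $\rho>0$ and $\rho+\lambda\le1$, for any non-degenerate data (Theorem~\ref{th:linear}). For the additive model on a lattice, Gaussian white noise leads to an intercept of exactly zero and to limit points with $\rho+\lambda>1$. The zero intercept also occurs for other convex losses and for data close to white noise (Theorem~\ref{th:white}). For additive processes with bounded errors and Rook weights, we find the limit explicitly as the dimension of the lattice grows (Theorem~\ref{th:high}).

It has been known since \citet{Whittle54} that least squares is inconsistent for bilateral autoregressions, because it ignores a Jacobian (see also \citealt{Ord75}). The same feedback is at work here, and inconsistency alone is no surprise. What is new, to our knowledge, is that the GARCH term turns this bias into a collapse onto the boundary. \citet{Lee02} showed that least squares can be consistent for mixed regressive, spatial autoregressive models in which every unit has many neighbours. No such rescue occurs in Theorem~\ref{th:high}. Spuriously integrated GARCH fits are also familiar from time series, where they are attributed to neglected parameter changes (\citealt{LL90,MS04,Hillebrand05}). In our setting, they appear for stationary data from a correctly specified model.

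The next section recalls the models. Section~\ref{sec:inference} contains the main results. We then compute a limit on the square grid and return to the Berlin estimates. Section~\ref{sec:conclusion} discusses what remains open, and all proofs are given in the Appendix.

\section{Spatial GARCH-Type Models with Mutual Spill-Overs}

\subsection{General approach}

Let $Y_1,\ldots,Y_n$ be non-zero observations at $n$ locations. We consider the framework of \citet{OS21} with one weight matrix $\W$ and one link function $f$, i.e.,
\begin{equation}\label{eq:model}
Y_i=\sqrt{h_i}\,\varepsilon_i,\qquad
f(\xvec h)=\alpha\xvec 1+\rho\W f(\xvec Y^{(2)})+\lambda\W f(\xvec h).
\end{equation}
Here, $\xvec Y^{(2)}=(Y_i^2)_{i=1,\ldots,n}$, the function $f$ acts componentwise, and the parameter is $\vartheta=(\rho,\lambda,\alpha)$. The matrix $\W$ is non-negative, irreducible, and row-standardized, with zero diagonal. We call it \emph{mutual} if there are numbers $\omega_i>0$ with
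\begin{equation}\label{eq:mutual}
\omega_iW_{ij}=\omega_jW_{ji}\qquad\text{for all }i,j.
\end{equation}
For symmetric $\W$, one can take $\omega_i=1$. For a row-standardized contiguity matrix, $\omega_i$ is the number of neighbours of $i$.

For $0\le\lambda<1$, put $\K_\lambda=(\I-\lambda\W)^{-1}\W$. Then $\PP_\lambda=(1-\lambda)\K_\lambda$ is row-standardized, and the fitted volatilities are given by
\begin{equation}\label{eq:filter}
f(\xvec h)=a\xvec 1+b\,\PP_\lambda f(\xvec Y^{(2)}),\qquad a=\frac{\alpha}{1-\lambda},\quad b=\frac{\rho}{1-\lambda}.
\end{equation}
If $\W$ is mutual and $\lambda>0$, then $(\K_\lambda)_{ii}\ge\lambda(\W^2)_{ii}>0$. Hence, for $\rho>0$, every observation enters its own fitted volatility, although $W_{ii}=0$. This cannot happen for triangular weights.

\subsection{Examples}

\begin{example}[Hybrid process of \citealt{SM17}]
The choice $f=\log$ gives the H-spGARCH process. It is well-defined if $\rho,\lambda\ge0$ and $\rho+\lambda<1$.
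\end{example}

\begin{example}[Additive process of \citealt{OS21}]
The choice $f(x)=x$ gives the spGARCH process. It is well-defined if $\alpha>0$, $\rho,\lambda\ge0$, and $\rho\varepsilon_i^2+\lambda\le\theta$ for all $i$ and some $\theta<1$.
\end{example}

In both cases, $\rho=0$ and independent errors give white noise. Following time-series usage, we call a parameter \emph{integrated} if $\rho+\lambda=1$.

\section{Statistical Inference}\label{sec:inference}

The NLSE minimizes $\sum_i(\log Y_i^2-c-\log h_i)^2$, where $c=E\log\varepsilon_1^2$ is treated as known. The consistency theorems of \citet[Theorems 3 and 4]{OS21} assume that the mean of $(\log h_i-E\log h_i)^2$ over all locations tends to zero. This fails for white noise on a fixed lattice at every parameter with $\rho>0$. Thus, the results below do not contradict those theorems.

\subsection{Least squares on the scale of the link}

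We begin with a statement about a single data set. Let $\xvec z=f(\xvec Y^{(2)})$, let $c$ be any constant, and consider
\[
R(\vartheta)=\sum_{i=1}^n\omega_i\,\big(z_i-c-f(h_i)\big)^2 .
\]
For the hybrid model with symmetric weights, this is exactly the criterion of the NLSE. For other mutual weights, it is a weighted version of it.

By \eqref{eq:mutual}, $\W$ is self-adjoint for $\langle\xvec x,\xvec y\rangle=\sum_i\omega_ix_iy_i$. Let $\bar z$ be the $\omega$-weighted mean of $\xvec z$, and let $\xvec z^\circ=\xvec z-\bar z\xvec 1$. We write $\nu$ for the spectral measure of $\xvec z^\circ$, so that $\langle\xvec z^\circ,\W^l\xvec z^\circ\rangle=\int t^l\,\nu(dt)$. It is supported on finitely many points of $[-1,1)$.

\begin{theorem}\label{th:linear}
Let $\W$ be mutual and suppose that $\W\xvec z^\circ\neq\xvec 0$.
\begin{itemize}
\item[a)] At every point with $\rho>0$, $\lambda\ge0$, and $\rho+\lambda\le1$, the equation $\partial R/\partial\alpha=0$ implies $\partial R/\partial\lambda<0$.
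\item[b)] Minimize $R$ over $\alpha\in\R$, $\rho\ge0$, $0\le\lambda<1$, $\rho+\lambda\le1$. If $\int t/(1-t)\,\nu(dt)\le0$, then $\hat\rho=0$. Otherwise, the minimizer is unique, $\hat\rho=1-\hat\lambda>0$, and $\hat\lambda$ minimizes the strictly convex function
\[
J(\lambda)=\int\Big(\frac{1-t}{1-\lambda t}\Big)^2\nu(dt),\qquad 0\le\lambda\le1 .
\]
\item[c)] If $f(x)=x$ and $c=0$, then every minimizer of $R$ over $\alpha\ge0$, $\rho\ge0$, $0\le\lambda<1$ satisfies $\hat\alpha=0$ or $\hat\rho=0$.
\end{itemize}
\end{theorem}

Note that $t/(1-t)\ge t+t^2/2$ on $[-1,1)$. Hence, the fit in b) is integrated whenever $\langle\xvec z^\circ,\W\xvec z^\circ\rangle\ge0$. For symmetric weights, this means that Moran's $I$ of $\xvec z$ is non-negative. The true parameter and the error distribution play no role.

\subsection{The additive model near white noise}

For the additive model, the NLSE takes the logarithm of a weighted sum, and the spectral argument is no longer available. We now let $f(x)=x$ and work on the cubes $B_m=\{1,\ldots,m\}^d$ with $d\ge1$ and $n=m^d$.

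Let $w$ be a finitely supported probability distribution on $\Z^d$ with $w(0)=0$ and $w(-j)=w(j)$, which is positive at all unit vectors. We use the mutual weights
\begin{equation}\label{eq:weights}
W_{ij}=w(j-i)/\omega_i,\qquad\omega_i=\sum_{j\in B_m}w(j-i).
\end{equation}
This includes Rook and Queen contiguity as well as truncated inverse-distance weights.

Moreover, let $\Lambda$ be a twice continuously differentiable loss with
\begin{equation}\label{eq:loss}
0<\Lambda''(u)\le C(1+e^u)\qquad\text{and}\qquad\Lambda(u)\to\infty\ \text{ as }|u|\to\infty .
\end{equation}
We minimize the unweighted criterion
\[
Q_m(\vartheta)=\frac1n\sum_{i\in B_m}\Lambda\big(\log(Y_i^2/h_i)\big)
\]
over $\Theta=\{\rho\ge0,\ 0\le\lambda<1,\ \alpha\ge0,\ \rho+\alpha>0\}$. The NLSE corresponds to $\Lambda(u)=(u-c)^2$. The choice $\Lambda(u)=e^u-u$ gives the Gaussian quasi-likelihood without a Jacobian term, and its Student analogue is covered as well.

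Below, $G_j$, $j\in\Z^d$, are independent gamma variables with mean one and shape $k>0$. Squared standard normal variables correspond to $k=1/2$.

\begin{theorem}\label{th:white}
Assume \eqref{eq:weights} and \eqref{eq:loss}, and let $\sigma>0$.
\begin{itemize}
\item[a)] Let $Y_j^2=\sigma^2G_j$. Almost surely, for all large $m$, the minimum of $Q_m$ is attained and every minimizer has $\hat\alpha=0$. Moreover, $(\hat\rho,\hat\lambda)$ approaches a non-random compact subset of $(0,\infty)\times(0,1)$. For the NLSE with $c=E\log G_0$, all points of this set satisfy $\rho+\lambda>1$.
\item[b)] There is a $\delta>0$, depending only on $w$, $k$, and $\Lambda$, with the following property. Almost surely, for all large $m$, the minimum is attained and every minimizer has $\hat\alpha=0$, simultaneously for all data such that
\begin{equation}\label{eq:near}
\min(G_j,1/\delta)\le Y_j^2/\sigma^2\le(1+\delta)\,G_j\qquad\text{for all }j\in B_m .
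\end{equation}
\end{itemize}
\end{theorem}

Part b) covers genuine spGARCH processes. Take the censored errors $\varepsilon_j^2=\min(G_j,\beta)$ with $\beta\ge1/\delta$, any $\alpha_0>0$, any $\lambda_0\in[0,1)$, and $0\le\rho_0\beta\le(1-\lambda_0)\delta/(1+\delta)$. The true volatilities lie between $\alpha_0/(1-\lambda_0)$ and $\alpha_0/(1-\lambda_0-\rho_0\beta)$. Thus, \eqref{eq:near} holds with $\sigma^2=\alpha_0/(1-\lambda_0)$.

The theorem rests on an analogue of Theorem~\ref{th:linear}\,a) for the limiting criterion. Let $w^{*s}$ be the $s$-fold convolution of $w$. For a positive stationary ergodic field $(X_j)_{j\in\Z^d}$ of squared observations, define
\[
p_\lambda=(1-\lambda)\sum_{s\ge1}\lambda^{s-1}w^{*s},\qquad S_\lambda=\sum_jp_\lambda(j)X_j,
\]
and, with $a$ and $b$ as in \eqref{eq:filter},
\begin{equation}\label{eq:Q}
Q(\vartheta)=E\,\Lambda\Big(\log\frac{X_0}{a+bS_\lambda}\Big).
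\end{equation}

\begin{proposition}\label{prop:key}
Assume \eqref{eq:weights} and \eqref{eq:loss}, and let $X_j=G_j$. At every point with $\rho>0$, $0<\lambda<1$, and $\alpha\ge0$, the equation $\partial Q/\partial\alpha=0$ implies $\partial Q/\partial\lambda<0$. At $\alpha=0$, the derivative in $\alpha$ is taken from the right.
\end{proposition}

In particular, shrinking the parameter set cannot give $Q$ an interior minimum with $\rho>0$.

\subsection{The additive model with many neighbours}

Next, we allow general error distributions and strong dependence. Let $w$ be uniform on the $2d$ nearest neighbours. Let $\xi_j=\varepsilon_j^2$ be independent and identically distributed, with mean one, variance $v>0$, all positive moments finite, and $E\xi_0^{-\eta}<\infty$ for some $\eta>0$. Suppose that $\alpha_0>0$, $\rho_0,\lambda_0\ge0$, and
\[
\rho_0\xi_0+\lambda_0\le\theta\quad\text{almost surely, for some }\theta\in(0,1).
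\]
So the errors are bounded unless $\rho_0=0$. The equations
\[
g_i=\alpha_0+\sum_jw(j-i)(\rho_0\xi_j+\lambda_0)g_j,\qquad i\in\Z^d,
\]
have a unique bounded solution, and $Y_j=\sqrt{g_j}\,\varepsilon_j$ is the stationary spGARCH process. Put $\kappa=\Cov(\xi_0,\log\xi_0)/v>0$ and
\begin{equation}\label{eq:rhostar}
\rho^*=\frac{\kappa+(1+\kappa)\rho_0}{1+2\kappa}\in(0,1).
\end{equation}

\begin{theorem}\label{th:high}
Let this process be observed on $B_m$, and consider the NLSE with $c=E\log\xi_0$. For every $\epsilon>0$, there is a $d_0$ such that the following holds for all $d\ge d_0$. Almost surely, for all large $m$, the minimum of $Q_m$ is attained and every minimizer lies within distance $\epsilon$ of $(\rho^*,1-\rho^*,0)$.
\end{theorem}

The limit is integrated and depends on neither $\lambda_0$ nor $\alpha_0$. For Gaussian white noise, $\kappa=1$ and the limit is $(1/3,2/3,0)$. Many neighbours do not help, because the signal and the feedback both contribute terms of order $1/d$ to the criterion.

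\section{Computation of the Limit on the Square Grid}

For the hybrid model, the limit under white noise can also be computed in the plane. Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kind, as functions of the modulus, and put
\[
J_\infty(\lambda)=\frac1{\lambda^2}\Big(1-\frac4\pi(1-\lambda)\mathsf K(\lambda)+\frac2\pi\,\frac{1-\lambda}{1+\lambda}\,\mathsf E(\lambda)\Big).
\]

\begin{corollary}\label{cor:grid}
Let $\W$ be the row-standardized Rook matrix of the $m\times m$ torus. Suppose that the $\log Y_i^2$ are independent and identically distributed with finite, positive variance. Then the NLSE of the hybrid model, defined as in Theorem~\ref{th:linear}\,b), satisfies $(\hat\rho,\hat\lambda)\to(1-\lambda^*,\lambda^*)$ in probability, where $\lambda^*\in(0,1)$ is the unique minimizer of $J_\infty$.
\end{corollary}

At $\lambda=0.74$, $0.76$, $0.78$, and $0.80$, the function $J_\infty$ takes the values $0.90996$, $0.90928$, $0.90916$, and $0.90966$. Numerically, white noise is therefore reported as $\rho\approx0.23$ and $\lambda\approx0.77$, whatever its distribution.

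\section{Implications for the Berlin Application}

For the two series of Berlin residuals, \citet[Table 2]{OS21} report
\[
(\hat\rho,\hat\lambda,\hat\alpha)=(0.2136,\,0.7091,\,0.0020)\quad\text{and}\quad(0.2022,\,0.7016,\,0.0000).
\]
The vanishing intercept is what Theorem~\ref{th:white} gives for white noise. Both values of $\hat\lambda$ lie between the white-noise limits $2/3$ (additive model, high dimension) and $0.77$ (hybrid model, plane).

The sums $\hat\rho+\hat\lambda$ are below one, but this feature depends on the constant $c$. Replacing $c$ by $c'$ multiplies $\hat\alpha$ and $\hat\rho$ by $e^{c-c'}$ and leaves $\hat\lambda$ unchanged. For instance, using the Gaussian constant for gamma noise with $k<1/2$ lowers $\hat\rho$.

This comparison is only suggestive. Berlin is an irregular map of 190 regions, the weights used there are not specified, and we have not re-analysed the data. The significant Moran statistics of the absolute residuals are separate evidence of heteroscedasticity and are not affected. Our point is that least-squares estimates of this shape cannot, by themselves, be read as evidence of persistent spill-overs.

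\section{Discussion and Conclusions}\label{sec:conclusion}

With mutual weights, the GARCH term returns a part of every squared observation to its own fitted volatility. A criterion that treats $h_i$ as a predictor of $Y_i^2$ rewards this. In the three settings studied here, the reward drives the estimator to the boundary. Our results do not apply to triangular weights. Nor do they apply to methods that account for simultaneity, such as likelihoods with a Jacobian term (\citealt{OSG18,SM17}) or the moment estimator of \citet{ODT24}.

Several questions remain open. We have not shown that the limit set in Theorem~\ref{th:white} is a single point, and the constants $\delta$ and $d_0$ are not explicit. For the additive NLSE, we have not treated irregular maps, or strong dependence in low dimensions. Different weight matrices in the two spatial lags are also left for future work.

\section{Appendix}
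\section*{Proofs}

\begin{proof}[Proof of Theorem \ref{th:linear}]
By \eqref{eq:filter}, the residual vector is the sum of the orthogonal vectors $((1-b)\bar z-c-a)\xvec 1$ and $(\I-\rho\K_\lambda)\xvec z^\circ$. Therefore,
\[
R=\big((1-b)\bar z-c-a\big)^2\sum_i\omega_i+\tilde R(\rho,\lambda),\qquad
\tilde R=\int\Big(1-\frac{\rho t}{1-\lambda t}\Big)^2\nu(dt).
\]

a) If $\partial R/\partial\alpha=0$, the first term and its gradient vanish. Hence,
\[
\frac{\partial R}{\partial\lambda}=\frac{\partial\tilde R}{\partial\lambda}=-2\rho\int\frac{t^2\,(1-(\rho+\lambda)t)}{(1-\lambda t)^3}\,\nu(dt).
\]
The integrand is positive on $[-1,1)\setminus\{0\}$, and $\nu$ charges this set because $\W\xvec z^\circ\ne\xvec 0$.

b) Minimizing over $\alpha$ leaves $\tilde R$. We have $\tilde R(0,\lambda)=J(1)$. For $\rho>0$, part a) gives $\tilde R(\rho,\lambda)\ge\tilde R(\rho,1-\rho)=J(1-\rho)$, with equality only if $\lambda=1-\rho$. Further,
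\[
J''(\lambda)=6\int\frac{t^2(1-t)^2}{(1-\lambda t)^4}\,\nu(dt)>0,\qquad J'(1)=2\int\frac t{1-t}\,\nu(dt).
\]
If $J'(1)\le0$, then $J>J(1)$ on $[0,1)$, so that $\hat\rho=0$. Otherwise, $J$ has a unique minimizer, which lies in $[0,1)$ and has a value below $J(1)$.

c) Suppose that a minimizer has $\alpha>0$ and $\rho>0$. Then $\partial R/\partial\alpha=0$, so $(1-b)\bar z=a>0$. Since $\bar z>0$, we get $b<1$, i.e., $\rho+\lambda<1$. By a), increasing $\lambda$ lowers $R$, which is a contradiction.
\end{proof}

From now on, $\psi=\Lambda'$. On each half-line $(-\infty,u_0]$, condition \eqref{eq:loss} gives
\begin{equation}\label{eq:growth}
\psi'(u)\le C,\qquad|\psi(u)|\le C(1+|u|),\qquad|\Lambda(u)|\le C(1+u^2).
\end{equation}
The constant $C$ may change from line to line.

\begin{proof}[Proof of Proposition \ref{prop:key}]
The proof combines a monotone likelihood ratio argument (cf.\ \citealt{Karlin68}) with integration by parts for the gamma distribution (cf.\ \citealt{Hudson78}).

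Let $K=\sum_{s\ge1}\lambda^{s-1}w^{*s}$ and $\pi_j=\rho K(j)$. All $\pi_j$ are positive. Write
\[
h=a+\sum_j\pi_jG_j,\qquad u=\log(G_0/h).
\]
The variable $h$ dominates a multiple of any finite sum of the $G_j$. So it has finite moments of all orders, positive and negative. Moreover, $u\le-\log\pi_0$. These bounds are locally uniform in the parameter. Together with \eqref{eq:growth}, they justify all differentiations under the expectation below.

Define
\[
c_*=E[\psi(u)/h],\qquad c_j=E[\psi(u)G_j/h],\qquad q=K*K=\partial K/\partial\lambda .
\]
Then
\[
\frac{\partial Q}{\partial\alpha}=-\frac{c_*}{1-\lambda},\qquad
\frac{\partial Q}{\partial\lambda}=-\frac{\alpha c_*}{(1-\lambda)^2}-\rho\sum_jq(j)c_j .
\]
We assume that $c_*=0$ and must show that $\sum_jq(j)c_j>0$.

\emph{Step 1: a single-crossing property.} For $r>0$, put
\[
N(r)=E\frac1{\pi_0G_0+r},\qquad
M(r)=\frac1{N(r)}\,E\Big[\frac1{\pi_0G_0+r}\,\psi\Big(\log\frac{G_0}{\pi_0G_0+r}\Big)\Big].
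\]
Substitute $G_0=rz$. This shows that $M(r)$ is the mean of the strictly increasing function $\psi(\log(z/(1+\pi_0z)))$ under the density proportional to
\[
z^{k-1}e^{-krz}/(1+\pi_0z),\qquad z>0 .
\]
Hence, $M'(r)$ is $-k$ times the covariance of this function with $z$, and $M$ is strictly decreasing. In addition, $N$ is log-convex, being a mixture of log-convex functions.

Let $V>0$ be a random variable with finite moments of all orders, positive and negative. Define the continuous function
\[
\Phi_V(y)=E[M(V+y)N(V+y)],\qquad y\ge0 .
\]
We claim that $\Phi_V(y)/EN(V+y)$ is strictly decreasing. Let $y<y'$, and let $\tilde E$ denote expectation under the law reweighted by $N(V+y)$. By log-convexity, $L(r)=N(r+y')/N(r+y)$ is non-decreasing. Since $M$ is decreasing, Chebyshev's covariance inequality gives
\begin{align*}
\frac{\Phi_V(y')}{EN(V+y')}&=\frac{\tilde E[M(V+y')L(V)]}{\tilde EL(V)}\le\tilde EM(V+y')\\
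&<\tilde EM(V+y)=\frac{\Phi_V(y)}{EN(V+y)} .
\end{align*}
Thus, $\Phi_V$ has at most one zero. It is positive before that zero and negative after it.

\emph{Step 2: two signs.} Let $j\ne0$ and $V=h-\pi_0G_0-\pi_jG_j$. By independence,
\[
E\,\Phi_V(\pi_jG_j)=c_*=0 .
\]
So $\Phi_V$ has a zero $\pi_jx_0>0$, and by Step 1,
\begin{equation}\label{eq:cj}
c_j=E[(G_j-x_0)\,\Phi_V(\pi_jG_j)]<0\qquad(j\ne0).
\end{equation}
Next, take $V=h-\pi_0G_0$. Then $\Phi_V(0)=c_*=0$, so $\Phi_V$ is negative on $(0,\infty)$. Consequently,
\begin{equation}\label{eq:T}
T:=E\big[(\psi(u)+\psi'(u))/h^2\big]=-\Phi_V'(0)\ge0 .
\end{equation}

\emph{Step 3: a sum rule.} Integration by parts gives $kE[(G_j-1)\phi(G_j)]=E[G_j\phi'(G_j)]$. We apply this to $\psi(u)/h$ as a function of $G_j$, with the other variables fixed. The boundary terms vanish, since this function is $O(1+|\log G_j|)$. Using $c_*=0$, we obtain
\[
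kc_j=I_{\{j=0\}}\,E[\psi'(u)/h]-E\big[\pi_jG_j\,(\psi(u)+\psi'(u))/h^2\big].
\]
Because $\sum_j\pi_jG_j=h-a$, these terms are absolutely summable. By \eqref{eq:T},
\begin{equation}\label{eq:sum}
k\sum_jc_j=E\frac{\psi'(u)}h-E\frac{\psi(u)+\psi'(u)}h+aT=aT\ge0 .
\end{equation}

\emph{Step 4: conclusion.} Since $K$ is symmetric, the Cauchy--Schwarz inequality gives $q(j)\le\sum_iK(i)^2=q(0)$. The inequality is strict for some $j$, because $q$ is summable. By \eqref{eq:cj} and \eqref{eq:sum},
\[
\sum_jq(j)c_j=q(0)\sum_jc_j+\sum_{j\ne0}(q(0)-q(j))(-c_j)>0 .\qedhere
\]
\end{proof}

The next lemma passes from $Q$ to $Q_m$. We use the coordinates $(a,b,\lambda)$ and the sets
\[
\bar\Theta=[0,\infty]^2\times[0,1],\qquad\Theta^\circ=[0,\infty)\times(0,\infty)\times(0,1).
\]
The first is compact, and the second is relatively open in it. We extend \eqref{eq:Q} to $\bar\Theta$ by setting $S_1=EX_0$ and $\Lambda(\pm\infty)=\infty$.

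Consider non-random positive vectors $\xvec x=\xvec x^{(m)}$ of squared observations on $B_m$, where $m\to\infty$ along any sequence. Let $\iota$ be uniformly distributed on $B_m$, put $x_j=1$ outside $B_m$, and let $\bar x_i=\max\{x_j:j\in B_m,\ \|j-i\|_1\le\ell\}$. We need the following conditions.
\begin{itemize}
\item[(A1)] The finite-dimensional distributions of $(x_{\iota+j})_j$ converge to those of $(X_j)_j$.
\item[(A2)] $E[x_\iota^4+(\log x_\iota)^4]$ is bounded in $m$.
\item[(A3)] $E\bar x_\iota^{-4}$ is bounded in $m$, for some fixed $\ell$.
\end{itemize}

\begin{lemma}\label{lem:transfer}
Assume \eqref{eq:weights}, \eqref{eq:loss}, (A1), and (A2), where $X$ is positive, stationary, and ergodic. Suppose that
\begin{equation}\label{eq:gap}
\inf_{\Theta^\circ}Q<\inf_{\bar\Theta\setminus\Theta^\circ}Q .
\end{equation}
Then the set $\mathcal S$ of minimizers of $Q$ is a non-empty compact subset of $\Theta^\circ$. For large $m$, the minimum of $Q_m$ over $\Theta$ is attained, and all minimizers approach $\mathcal S$. If, in addition, (A3) holds and $\partial Q/\partial\alpha\ne0$ on $\mathcal S$, then all minimizers have $\hat\alpha=0$ for large $m$.
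\end{lemma}

\begin{proof}
By (A1) and (A2), $EX_0^4<\infty$. The Fourier transform of $p_\lambda$ is
\[
(1-\lambda)\hat w/(1-\lambda\hat w).
\]
It is bounded by one in modulus and tends to zero as $\lambda\to1$, except at frequency zero. By ergodicity, $\lambda\mapsto S_\lambda$ is therefore continuous from $[0,1]$ to $L^2$. Fatou's lemma shows that $Q$ is lower semicontinuous on $\bar\Theta$. With \eqref{eq:gap}, this proves the claim about $\mathcal S$.

Let $w_->0$ be the smallest value of $w$ at a unit vector. For $m\ge2$, we have $w_-\le\omega_i\le1$. By Jensen's inequality and \eqref{eq:mutual},
\begin{equation}\label{eq:contr}
E(\W^s\xvec x)_\iota^4\le Ex_\iota^4/w_-\qquad\text{for all }s,
\end{equation}
and the same bound holds for $\PP_\lambda$.

Let $\vartheta_m\in\Theta$ converge to $\vartheta\in\bar\Theta$. We claim that
\begin{equation}\label{eq:joint}
\big(x_\iota,(\PP_{\lambda_m}\xvec x)_\iota\big)\to(X_0,S_\lambda)\quad\text{in distribution.}
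\end{equation}
For $\lambda<1$, truncate the series $\PP_\lambda=(1-\lambda)\sum_{s\ge1}\lambda^{s-1}\W^s$ by means of \eqref{eq:contr}. The rows of each $\W^s$ are translates of $w^{*s}$ outside a boundary layer of vanishing proportion, so (A1) applies.

For $\lambda=1$, fix $\lambda'<1$. For every $t\in[-1,1]$, the function $(1-\lambda)|t|/(1-\lambda t)$ is non-increasing in $\lambda$. Hence, for $\lambda_m\ge\lambda'$, the spectral theorem gives
\[
E\big((\PP_{\lambda_m}\xvec x)_\iota-EX_0\big)^2\le w_-^{-1}E\big((\PP_{\lambda'}\xvec x)_\iota-EX_0\big)^2\to w_-^{-1}\Var(S_{\lambda'}).
\]
Letting $\lambda'\to1$ proves \eqref{eq:joint}. By Fatou's lemma,
\begin{equation}\label{eq:liminf}
\liminf_mQ_m(\vartheta_m)\ge Q(\vartheta).
\end{equation}

Now let $\vartheta\in\Theta^\circ$. Any two sites of $B_m$ are joined by a shortest lattice path inside $B_m$, and $(\W^2)_{ii}\ge w_-^2$. Thus, the fitted volatilities at $\vartheta_m$ satisfy $h_i\ge\bar x_i/C\ge x_i/C$ for large $m$. So $u_i=\log(x_i/h_i)$ satisfies
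\[
\log x_i-h_i\le u_i\le C,
\]
and $u_\iota$ is bounded in $L^4$. By \eqref{eq:growth}, $\Lambda(u_\iota)$ is bounded in $L^2$. Under (A3), so is $\psi(u_\iota)/h_\iota$. Uniform integrability yields
\begin{equation}\label{eq:conv}
Q_m(\vartheta_m)\to Q(\vartheta)\qquad\text{and, under (A3),}\qquad\frac{\partial Q_m}{\partial\alpha}(\vartheta_m)\to\frac{\partial Q}{\partial\alpha}(\vartheta).
\end{equation}

Suppose that $Q_m(\vartheta_m)\le\inf Q_m+1/m$. By \eqref{eq:liminf}, and by \eqref{eq:conv} at a fixed point of $\mathcal S$, all limit points of $\vartheta_m$ lie in $\mathcal S$. For large $m$, all such near-minimizers therefore belong to a compact subset of $\Theta^\circ$. There, $Q_m$ is continuous, and so its minimum is attained.

Finally, a minimizer with $\hat\alpha>0$ satisfies $\partial Q_m/\partial\alpha=0$. If this happened for infinitely many $m$, then \eqref{eq:conv} would give a point of $\mathcal S$ with $\partial Q/\partial\alpha=0$.
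\end{proof}

\begin{proof}[Proof of Theorem \ref{th:white}]
Rescaling the data only rescales $\hat\alpha$, so we take $\sigma=1$ and $X=G$.

We first check \eqref{eq:gap}. Let $Q_0$ be the minimum of $y\mapsto E\Lambda(\log G_0-y)$, attained at $y_0$. On $\bar\Theta\setminus\Theta^\circ$, the variable $a+bS_\lambda$ is independent of $G_0$, so $Q\ge Q_0$ there. On the other hand, fix $\lambda\in(0,1)$ and $a=e^{y_0}$. Since $E\psi(\log G_0-y_0)=0$, the right derivative of $Q$ in $b$ at $b=0$ is
\[
-a^{-1}p_\lambda(0)\Cov\big(\psi(\log G_0-y_0),G_0\big)<0 .
\]
Thus, \eqref{eq:gap} holds.

On $\mathcal S\subset\Theta^\circ$, we have $\partial Q/\partial\lambda=0$. By Proposition~\ref{prop:key}, $\partial Q/\partial\alpha\ne0$ on $\mathcal S$. In particular, $\alpha=0$ on $\mathcal S$.

a) Choose $\ell$ with $(\ell+1)k>4$. Then the reciprocal of the maximum of $\ell+1$ of the $G_j$ has a finite fourth moment. For $m>2\ell$ and $i\in B_m$, at least one of the two segments $i\pm\{0,\ldots,\ell\}e_1$ lies in $B_m$. By the ergodic theorem, there is an event $\Omega_0$ of probability one on which $(G_j)_{j\in B_m}$ satisfies (A1)--(A3). Moreover, on $\Omega_0$ the limits superior of the moments in (A2) and (A3) are bounded by a non-random constant $C_0$. Lemma~\ref{lem:transfer} gives the first two claims.

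For the NLSE with $c=E\log G_0$, minimizing $Q(0,b,\lambda)$ over $b$ gives
\[
\log b=-E\log S_\lambda>-\log ES_\lambda=0 .
\]
Hence, $\rho>1-\lambda$ on $\mathcal S$.

b) Suppose that no $\delta$ works on $\Omega_0$. Then, for each integer $l\ge1$, there are an outcome in $\Omega_0$ and arbitrarily large $m$ for which some data satisfy \eqref{eq:near} with $\delta=1/l$ and violate the conclusion. Choose such an $m=m_l\ge l$ so large that, for this outcome,
\begin{itemize}
\item the law of $(G_{\iota+j})_{\|j\|_1\le l}$ is within Prokhorov distance $1/l$ of its limit, and
\item the moments of $G$ in (A2) and (A3) are at most $C_0+1$.
\end{itemize}
The violating data satisfy $\min(G_j,l)\le x_j\le(1+1/l)G_j$. They therefore form a non-random sequence that fulfils (A1)--(A3) with $X=G$. This contradicts Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}]
After rescaling, we may assume that $\alpha_0=1-\rho_0-\lambda_0$. Put $D=2d$, $A_j=\rho_0\xi_j+\lambda_0$, and $X_j=g_j\xi_j$. Then $\alpha_0\le g_j\le\alpha_0/(1-\theta)$. The field $X$ is a factor of independent variables and hence ergodic. So (A1) and (A2) hold almost surely.

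Write $a=\tau(1-r)$ and $b=\tau r$, with $\tau>0$ and $r\in[0,1]$, and let $H=1-r+rS_\lambda$. Then
\begin{equation}\label{eq:split}
Q=F(r,\lambda)+(E\log g_0-E\log H-\log\tau)^2,
\end{equation}
where $F(r,\lambda)=\Var(\log\xi_0+\log g_0-\log H)$. We expand $F$ as $D\to\infty$. The symbol $O_q$ denotes a bound in $L^q$, for every fixed $q$ and all large $D$. All bounds are uniform in $r\in[0,1]$ and $\lambda\in[0,1)$.

\emph{Step 1: walk estimates.} Counting paths gives $w^{*2}(0)=1/D$ and $\max_jw^{*3}(j)\le3/D^2$. The second bound carries over to $w^{*s}$ for all $s\ge3$. Since $\sum_jw^{*s}(j)w^{*t}(j)=w^{*(s+t)}(0)$, we obtain
\begin{gather*}
\|p_\lambda-(1-\lambda)w\|_2=O(D^{-1}),\qquad p_\lambda(0)=\frac{(1-\lambda)\lambda}D+O(D^{-2}),\\
p_\lambda(e_1)=\sum_jp_\lambda(j)w(j)=\frac{1-\lambda}D+O(D^{-2}).
\end{gather*}
In the same way, $\|w^{*s}\|_2^2$ and $\sum_jp_\lambda(j)w^{*s}(j)$ are at most $3/D^2$ for all $s\ge2$. Note also that $p_\lambda$ is a mixture of translates of $w$.

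\emph{Step 2: first-order bounds.} Let $U=\sum_jw(j)(\xi_j-1)$. Then $\Var U=v/D$, and $U=O_q(D^{-1/2})$ by the Marcinkiewicz--Zygmund inequality. We have
\begin{align}
g_0-1&=\rho_0U+\sum_jw(j)A_j(g_j-1),\label{eq:g}\\
S_\lambda-1&=\sum_jp_\lambda(j)(\xi_j-1)+\sum_jp_\lambda(j)\xi_j(g_j-1).\label{eq:S}
\end{align}
By stationarity, \eqref{eq:g} gives $\|g_0-1\|_q\le\rho_0\|U\|_q+\theta\|g_0-1\|_q$. Therefore, $g_0-1$ is $O_q(D^{-1/2})$. By \eqref{eq:S} and H\"older's inequality, so is $H-1$.

Further, use Jensen's inequality and then the inequality of arithmetic and geometric means. For $q\le\eta D$, they give
\[
E(S_\lambda/\alpha_0)^{-q}\le E(1+U)^{-q}\le(E\xi_0^{-q/D})^D\le(E\xi_0^{-\eta})^{q/\eta}.
\]
Hence, $1/H=O_q(1)$.

\emph{Step 3: resampling.} Replace $\xi_l$ by an independent copy, and mark the resulting quantities by a prime. Subtracting the equations for $g$ and $g'$ and iterating gives
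\begin{equation}\label{eq:resample}
\begin{split}
g_j-g_j'&=\rho_0(\xi_l-\xi_l')\,g_l'\,w(j-l)+\Delta_j,\\
|\Delta_j|&\le C\sum_{s\ge2}\theta^{s-1}w^{*s}(j-l).
\end{split}
\end{equation}
Here, $\rho_0|\xi_l-\xi_l'|\le1$. Let $Z=\sum_jw(j)\zeta_j(g_j-1)$, where $\zeta$ is either $A$ or $\xi$. Then
\[
Z-Z'=w(l)(\zeta_l-\zeta_l')(g_l'-1)+\sum_jw(j)\zeta_j(g_j-g_j'),
\]
so that
\[
\|Z-Z'\|_2\le CD^{-1/2}w(l)+C\sum_{s\ge2}\theta^{s-2}w^{*s}(l).
\]
We sum the squares over $l$. The inequality of \citet{ES81} and Step 1 give $\Var Z=O(D^{-2})$.

The last sums in \eqref{eq:g} and \eqref{eq:S} are mixtures of translates of such variables. Thus, both $g_0-\rho_0U$ and $S_\lambda-(1-\lambda)U$ have standard deviation $O(D^{-1})$. Put $\tilde\rho=r(1-\lambda)$. Using $|\log y-(y-1)|\le(y-1)^2/y$ and Step 2, we find
\begin{equation}\label{eq:var}
\Var(\log g_0-\log H)=\frac vD(\tilde\rho-\rho_0)^2+O(D^{-3/2}).
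\end{equation}

\emph{Step 4: the feedback term.} Take $l=0$ in \eqref{eq:resample}. By symmetry, $p_\lambda$ is constant on the neighbours of the origin. With Steps 1 and 2,
\begin{align*}
S_\lambda-S_\lambda'&=(\xi_0-\xi_0')\,g_0'\,\big(p_\lambda(0)+\rho_0\,p_\lambda(e_1)(1+U)\big)+\sum_jp_\lambda(j)\xi_j\Delta_j\\
&=(\xi_0-\xi_0')\,\frac{(1-\lambda)(\lambda+\rho_0)}D+O_q(D^{-3/2}).
\end{align*}
Both $1/H$ and $1/H'$ equal $1+O_q(D^{-1/2})$. By the mean value theorem, $\log H-\log H'=r(S_\lambda-S_\lambda')+O_q(D^{-3/2})$. Consequently,
\begin{equation}\label{eq:cov}
\begin{split}
\Cov(\log\xi_0,\log H)&=\tfrac12E\big[(\log\xi_0-\log\xi_0')(\log H-\log H')\big]\\
&=\frac{\kappa v}D\,\tilde\rho\,(\lambda+\rho_0)+O(D^{-3/2}).
\end{split}
\end{equation}

\emph{Step 5: minimization.} By \eqref{eq:var} and \eqref{eq:cov}, there is a constant $C_d$, not depending on $(r,\lambda)$, such that
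\[
\frac Dv\big(F(r,\lambda)-C_d\big)=(\tilde\rho-\rho_0)^2-2\kappa\tilde\rho\,(\lambda+\rho_0)+O(D^{-1/2}).
\]
This also holds at $\lambda=1$, where $H$ is constant, as it is for $r=0$.

The pair $(\tilde\rho,\lambda)$ ranges over the triangle $\tilde\rho,\lambda\ge0$, $\tilde\rho+\lambda\le1$. The leading term is non-increasing in $\lambda$, and strictly decreasing if $\tilde\rho>0$. On the side $\lambda=1-\tilde\rho$, it is a strictly convex quadratic whose minimum is at $\tilde\rho=\rho^*$. So its unique minimizer on the triangle is $(\rho^*,1-\rho^*)$, which corresponds to $r=1$ and $\lambda\in(0,1)$.

It follows that \eqref{eq:gap} holds for large $d$, and that $(r,\lambda)\to(1,1-\rho^*)$ uniformly on $\mathcal S$ as $d\to\infty$. By \eqref{eq:split} and Step 2, also $\tau\to1$ uniformly on $\mathcal S$. Since $\rho=\tau r(1-\lambda)$ and $\alpha=\tau(1-r)(1-\lambda)$, Lemma~\ref{lem:transfer} completes the proof.
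\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grid}]
Let $\mu$ be the law of $(\cos U_1+\cos U_2)/2$, where $U_1$ and $U_2$ are independent and uniform on $[0,2\pi]$. Its moments are the return probabilities of the simple random walk on $\Z^2$.

Take $\omega_i=1$. Each moment of $\nu/n$ is a fixed average of sample autocovariances. By the law of large numbers, $\nu/(n\Var z_1)$ therefore converges weakly to $\mu$, in probability. Since $\int(t+t^2/2)\,\mu(dt)=1/8$, the second case of Theorem~\ref{th:linear}\,b) applies with probability tending to one.

For each $\lambda<1$, the convex function $J/(n\Var z_1)$ converges in probability to $\int(1-t)^2(1-\lambda t)^{-2}\mu(dt)$. This limit is strictly convex. Its derivative equals $-1$ at $\lambda=0$, and its left derivative at $\lambda=1$ is positive or infinite. So it has a unique minimizer in $(0,1)$, and by convexity $\hat\lambda$ converges to it.

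The limit equals $J_\infty$. To see this, square the identity
\[
\frac{1-t}{1-\lambda t}=\frac1\lambda\Big(1-\frac{1-\lambda}{1-\lambda t}\Big)
\]
and use the classical formulas
\[
\int\frac{\mu(dt)}{1-\lambda t}=\frac2\pi\mathsf K(\lambda),\qquad
\int\frac{\mu(dt)}{(1-\lambda t)^2}=\frac2\pi\,\frac{\mathsf E(\lambda)}{1-\lambda^2}.\qedhere
\]
\end{proof}

\end{document}
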